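# Exact characterization of the constant dynamics in ℝⁿ whose minimal time functions have proximal subgradients almost everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $T$ be the minimal time function of a closed target $S\subset\mathbb R^n$ for a compact convex velocity set $U$, and let $D=\{0<T<\infty\}$. Sun and He computed the Fréchet and the proximal subdifferentials of $T$ at each point of $D$. We show that the proximal subdifferential is nonempty almost everywhere in $D$, for all $S$, if and only if $\operatorname{conv}(U\cup\{0\})$ contains a ball through each of its points lying on a supporting hyperplane that misses the origin. No uniform radius is needed. The same condition characterizes, for all $S$, almost everywhere equality of the two subdifferentials and almost everywhere twice differentiability in $D$. In the plane, proximal subgradients exist on a set of positive measure in every nonempty open subset of $D$, for all $S$, if and only if none of those points is a corner. For every $n\ge3$, there are a $C^1$ norm and a closed proper subset of $\mathbb R^n$ whose distance function has no proximal subgradient at almost every point outside the set.

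**Keywords** Minimal time function · Proximal subdifferential · Inner ball · Alexandrov's theorem

## 1 Introduction

Fix a nonempty compact convex set $U\subset\mathbb R^n$. For a nonempty closed set $S\subset\mathbb R^n$, the minimal time function is

$$T(x)=T_{S|U}(x):=\inf\{t\ge0: S\cap(x+tU)\ne\emptyset\}.$$

If $U$ is the unit ball of a norm, $T$ is the distance to $S$ in that norm. In general it may be discontinuous and may take the value $+\infty$. Put

$$D:=\{x:0<T(x)<\infty\},\qquad S(r):=\{x:T(x)\le r\},$$

and let $\Im_U$ be the support function of $U$. For $x\in D$ and $r=T(x)$,

$$\partial^FT(x)=N^F_{S(r)}(x)\cap\{\xi:\Im_U(-\xi)=1\},\tag{1.1}$$

$$\partial^PT(x)=N^P_{S(r)}(x)\cap\{\xi:\Im_U(-\xi)=1\}.\tag{1.2}$$

Colombo and Wolenski [7] obtained such formulas in Hilbert spaces when $0\in\operatorname{int}U$. Jiang and He [10] replaced this assumption by calmness of $T$, and Sun and He [17] proved (1.1) and (1.2) in normed spaces with neither assumption. Nam and Cuong [14] went on to singular and limiting subgradients.

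Both sides of (1.2) may be empty. We ask for which $U$ they are nonempty at most points, whatever the target, and for which $U$ the two formulas describe the same set at most points.

The sufficient conditions known to us are uniform ones. If a norm has a Lipschitz derivative on its unit sphere, its distance functions are locally semiconcave outside the target; see Rataj and Zajíček [15]. They are then twice differentiable almost everywhere, by Alexandrov's theorem. Kolasiński and Santilli [13] describe the points of twice differentiability for uniformly convex $C^2$ norms. Cannarsa and Nguyen [3] treat continuous minimal time functions of differential inclusions under an inner ball property of the dynamics. We know of no earlier necessary condition.

To state the answer, let

$$K:=-\operatorname{conv}(U\cup\{0\}).$$

Call $u\in K$ a *front point* if $K$ has a supporting hyperplane at $u$ that misses the origin. If $0\in\operatorname{int}U$, the front points are the boundary points of $-U$. A front point is *round* if it belongs to a closed Euclidean ball of positive radius contained in $K$. It is *smooth* if $K$ has only one outer unit normal there. We prove the following.

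- For every $n$, the sets in (1.2) are nonempty almost everywhere in $D$, for all $S$, exactly when every front point is round. This is also the exact condition for $T$ to be twice differentiable almost everywhere in $D$, for all $S$ (Theorem 3.1).
- For $n=2$, they are nonempty on a set of positive measure in each nonempty open subset of $D$, for all $S$, exactly when every front point is smooth (Theorem 4.1).
- For $n\ge3$, smoothness does not suffice for the latter property, even for norms (Theorem 4.2).

Roundness requires no uniform radius, no strict convexity and no continuity of $T$, and it does not imply semiconcavity. On the other hand, a single front point that is not round destroys the conclusion on a set of positive measure for some compact target. We do not characterize the property of Theorem 4.1 when $n\ge3$.

Several tools are borrowed. Contracting Voronoi cells towards their centers goes back to Kneser [11]. Related volume estimates are used in [1, 4] to show that endpoints of optimal rays are negligible; see also [8] for smooth data. The passage from quadratic bounds to second-order expansions is in the spirit of Calderón and Zygmund [2]. The staircase in Lemma 3.1 is related to Kohn's example [12], and $C^1$ functions with few proximal subgradients appear in [6].

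Section 2 shows that almost every optimal segment can be prolonged. Section 3 treats existence almost everywhere, and Section 4 treats existence on sets of positive measure.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $|A|$ for Lebesgue measure. Targets are always nonempty. The sets of points considered below are projections of Borel sets, or complements of such projections, and so are measurable.

Let $f$ be finite at $x$. Then $\xi\in\partial^Ff(x)$ means that

$$f(x+h)\ge f(x)+\langle\xi,h\rangle-o(\|h\|)\quad\text{as }h\to0,$$

and $\xi\in\partial^Pf(x)$ means the same with $O(\|h\|^2)$ in place of $o(\|h\|)$. The cones $N^F$ and $N^P$ are the corresponding subdifferentials of indicator functions. We call $f$ *twice differentiable* at $x$ if $f(x+h)$ equals a polynomial of degree at most two in $h$, up to $o(\|h\|^2)$. By Alexandrov's theorem, a finite convex function has this property almost everywhere [9].

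Let $\rho(v):=\inf\{t\ge0:v\in tK\}$. This function is sublinear and lower semicontinuous, and $\|v\|\le M\rho(v)$ for some $M>0$. We have $T(x)=\min_{s\in S}\rho(x-s)$. For $x\in D$, let $\Pi(x)$ be the compact set of minimizers. Sublinearity gives

$$T(x+v)\le T(x)+\rho(v),\tag{2.1}$$

$$T(s+\lambda(x-s))=\lambda T(x)\quad\text{for } s\in\Pi(x),\ 0\le\lambda\le1.\tag{2.2}$$

Moreover,

$$\partial\rho(v)=\{\xi:\Im_K(\xi)\le1,\ \langle\xi,v\rangle=\rho(v)\}.$$

Thus $u$ is a front point exactly when $\rho(u)=1$ and $\partial\rho(u)\ne\emptyset$, and then $-u\in U$. It is smooth exactly when $\partial\rho(u)$ is a singleton. Front points exist unless $K=\{0\}$, in which case $D=\emptyset$.

We use three facts about a proper convex function [16, Sections 23 and 25]. It has a subgradient at $x$ if $f(y)\ge f(x)-C\|y-x\|$ near $x$. It has exactly one subgradient at $x$ if and only if it is finite near $x$ and differentiable at $x$. It is $C^1$ on any open set on which it is differentiable.

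**Lemma 2.1** *Let $u$ be a front point and $\nu\in\partial\rho(u)$. The following are equivalent:*

(a) *$u$ is round;*

(b) *$\rho(u+z)\le1+O(\|z\|^2)$ as $z\to0$ in $\nu^\perp$;*

(c) *$\rho(u+h)\le1+\langle\nu,h\rangle+O(\|h\|^2)$ as $h\to0$ in $\mathbb R^n$.*

*Proof* A ball of radius $R$ in $K$ that contains $u$ is tangent there to the hyperplane $\langle\nu,\cdot\rangle=1$. It is therefore the set

$$B_R=\{u+h:\ \|\nu\|\,\|h\|^2+2R\langle\nu,h\rangle\le0\}.$$

Assume $B_R\subset K$ and put $C=\|\nu\|/R$. For $z\in\nu^\perp$, the vector $h=(u+z)/(1+C\|z\|^2)-u$ satisfies

$$\|h\|^2=\|z\|^2+o(\|z\|^2),\qquad\langle\nu,h\rangle=-C\|z\|^2+o(\|z\|^2).$$

So $u+h\in B_R$ for small $z$, which gives (b). To pass from (b) to (c), write $u+h=b(u+z/b)$ with $b=1+\langle\nu,h\rangle$ and $z=h-\langle\nu,h\rangle u\in\nu^\perp$. Finally, (c) gives $\rho\le1$ on $B_R$ for small $R$. □

**Lemma 2.2** *Let $Y\subset D$ be compact, with $T|_Y$ continuous, and let $0<\lambda<1$. Then*

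$$Y_\lambda:=\{s+\lambda(y-s):y\in Y,\ s\in\Pi(y)\}$$

*is compact and $|Y_\lambda|\ge\lambda^n|Y|$.*

*Proof* The sets $\Pi(y)$, $y\in Y$, lie in one compact set $S_0\subset S$. Compactness of $Y_\lambda$ follows from the continuity of $T|_Y$ and the lower semicontinuity of $\rho$.

Let $\rho_j$ be the Minkowski function of $K_j=K+j^{-1}\mathbb B$. It is $j$-Lipschitz and $\rho_j\le\rho$. Choose a finite $j^{-2}$-net $S_j$ of $S_0$ and order it. Let $s_j(y)$ be the first minimizer of $\rho_j(y-\cdot)$ on $S_j$. Then

$$\rho_j(y-s_j(y))\le T(y)+1/j\quad\text{for } y\in Y.\tag{2.3}$$

Put $\Phi_j(y)=s_j(y)+\lambda(y-s_j(y))$. If $s=s_j(y)$ and $x=\Phi_j(y)$, the triangle inequality gives

$$\rho_j(x-s')-\rho_j(x-s)\ge\rho_j(y-s')-\rho_j(y-s)\quad\text{for all } s'\in S_j.$$

Hence $s_j(x)=s$. So $\Phi_j$ maps each of the disjoint Borel cells $\{y:s_j(y)=s\}$ into itself by a homothety of ratio $\lambda$, and $|\Phi_j(Y)|=\lambda^n|Y|$.

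Suppose that $y_j\in Y$, $y_j\to y$ and $s_j(y_j)\to s$ along a subsequence. By (2.3), $y_j-s_j(y_j)\in(T(y_j)+1/j)K_j$. Thus $y-s\in T(y)K$, that is, $s\in\Pi(y)$. It follows that every open neighborhood of $Y_\lambda$ contains $\Phi_j(Y)$ for large $j$. Outer regularity of the measure finishes the proof. □

**Lemma 2.3** *For almost every $x\in D$, with $r=T(x)$, there exist $u$ and $\tau>0$ such that*

$$\rho(u)=1,\qquad x-ru\in S,\qquad T(x+\tau u)=r+\tau.\tag{2.4}$$

*For such $x$, $u$ and $\tau$,*

$$r+\tau-\rho(\tau u-h)\le T(x+h)\le\rho(ru+h)\quad\text{for all } h\in\mathbb R^n.\tag{2.5}$$

*If $\operatorname{int}K\ne\emptyset$, then for almost every $x\in D$ the vector $u$ is a front point.*

*Proof* Suppose that (2.4) has no solution on a subset of $D$ of positive measure. By Lusin's theorem, this subset contains a compact set $Y$ with $|Y|>0$ and $T|_Y$ continuous. By (2.2), (2.4) has a solution at every point of $Y_\lambda$. Hence

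$$Y_\lambda\subset(Y+\delta\mathbb B)\setminus Y,\qquad\text{where }\delta=(1-\lambda)M\max_YT.$$

The measure of the right-hand side tends to zero as $\lambda\to1$, contrary to Lemma 2.2. The bounds (2.5) follow from (2.1) and (2.4).

For the last assertion we use monotonicity along a cone, as in [5]. Choose $v\neq0$ and $\varepsilon>0$ with $v+\varepsilon\mathbb B\subset K$. By (2.1), $t\mapsto T(x+tv)-t$ is nonincreasing, so it is differentiable at almost every point where it is finite. By Fubini's theorem, almost every $x\in D$ admits a constant $C$ such that $T(x+tv)\ge r-Ct$ for small $t\ge0$.

For $y$ near such an $x$, take $t=\|y-x\|/\varepsilon$. Then $x+tv-y\in tK$. With $s=x-ru$ we obtain

$$\rho(y-s)\ge T(y)\ge T(x+tv)-t\ge\rho(x-s)-(C+1)\|y-x\|/\varepsilon.$$

Therefore $\partial\rho(u)=\partial\rho(x-s)\neq\emptyset$. □

## 3 Proximal subdifferential at almost every point

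We begin by turning one front point that is not round into a target with a large exceptional set.

**Lemma 3.1** *Let $u$ be a front point that is not round, and let $\nu\in\partial\rho(u)$. There exist a compact target $S$ and a set $E\subset D$ with $|E|>0$ such that*

$$\nu\in\partial^FT(x)\quad\text{and}\quad\partial^PT(x)=\emptyset\qquad\text{for all } x\in E.$$

*Moreover, no $C^2$ function agrees with $T$ on a subset of $E$ of positive measure.*

*Proof* Let $Z=\nu^\perp$ and $\psi(z)=\rho(u+z)-1$ for $z\in Z$. The function $\psi:Z\to[0,\infty]$ is convex and lower semicontinuous, and $\psi(0)=0$. By Lemma 2.1, $Z\ne\{0\}$ and $\limsup_{z\to0}\psi(z)/\|z\|^2=\infty$. Measure and density in $Z$ are taken in dimension $n-1$.

(i) *A linear bound.* For each $N>0$, there are arbitrarily small $w>0$ and corresponding unit vectors $e\in Z$ such that

$$\psi(z)\ge Nw\langle e,z\rangle\quad\text{whenever } z\in Z,\ \langle e,z\rangle\ge w.\tag{3.1}$$

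Indeed, take a small $z_0$ with $\psi(z_0)>N\|z_0\|^2$ and put $w=\|z_0\|$. Strictly separating $z_0$ from the closed convex set $\{\psi\le Nw^2\}$ gives a unit vector $e$ with $\langle e,\cdot\rangle<w$ on that set. So $\psi>Nw^2$ on $\{\langle e,\cdot\rangle=w\}$. Convexity along rays from $0$ gives (3.1).

(ii) *A staircase.* Choose $w_k,e_k$ successively by (i), with $N=k8^{k+2}$. Put

$$\ell_k=2^{k+3}w_k,\qquad\sigma_k=k4^{k+3}w_k.$$

Then $\sigma_kw_k=k\ell_k^2$ and

$$2^{-k}\psi(z)\ge\sigma_k\langle e_k,z\rangle\quad\text{whenever }\langle e_k,z\rangle\ge w_k.\tag{3.2}$$

By taking each $w_k$ small enough, we arrange that

$$\sum_k\sigma_k\le\tfrac14,\qquad3\ell_{k+1}<w_k,\qquad3\sum_{j>k}\sigma_j\le\ell_k.\tag{3.3}$$

We also arrange that the slabs $\{z:\operatorname{dist}(\langle e_k,z\rangle,\ell_k\mathbb Z)<w_k\}$ occupy at most the fraction $2^{-k-1}$ of $Z\cap\mathbb B$. This is possible because that fraction tends to $2^{-k-2}$ as $w_k\to0$. Removing all these slabs from $Z\cap\mathbb B$ leaves a compact set $A$ of positive measure.

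Let $m_k(z)=\lfloor\langle e_k,z\rangle/\ell_k\rfloor$. If $z,z'\in A$ and $j=m_k(z)-m_k(z')\ge1$, then

$$\langle e_k,z-z'\rangle\ge(j-1)\ell_k+2w_k\ge2jw_k.\tag{3.4}$$

Fix $z_*\in A$ and define

$$a(z)=\sum_k\sigma_kw_k\,(m_k(z)-m_k(z_*))\quad(z\in A),\qquad\eta(t)=\sum_{k:\,w_k<t}\sigma_k.$$

Note that $\eta(t)\to0$ as $t\to0$. By (3.4), the $k$th term of $a$ is $\sigma_k/2$-Lipschitz on $A$ and takes equal values at points closer than $2w_k$. Hence $|a|\le1/4$ and

$$|a(z)-a(z')|\le\eta(\|z-z'\|)\|z-z'\|.\tag{3.5}$$

We claim that, for $z,z'\in A$ and $h\in Z$,

$$a(z)-a(z')\le\psi(z+h-z')+\eta(\|h\|)\|h\|.\tag{3.6}$$

Consider an index $k$ with $j=m_k(z)-m_k(z')\ge1$. If $\|h\|\le jw_k$, then (3.4) and (3.2) give $\sigma_kw_kj\le2^{-k}\psi(z+h-z')$. Otherwise $w_k<\|h\|$ and $\sigma_kw_kj\le\sigma_k\|h\|$. Summing over these indices proves (3.6).

(iii) *The target.* Let $S=\{z-a(z)u:z\in A\}$, which is compact. Take $z,z'\in A$, $h\in Z$ and $t\in(\frac14,\frac34)$. Put $b=t+a(z')\in(0,1)$. By homogeneity, convexity and (3.6),

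$$\begin{aligned}\rho\big(z+h+tu-(z'-a(z')u)\big)&=b+b\,\psi\big((z+h-z')/b\big)\\&\ge t+a(z')+\psi(z+h-z')\\&\ge t+a(z)-\eta(\|h\|)\|h\|.\end{aligned}$$

Equality holds throughout when $h=0$ and $z'=z$. Therefore

$$T(z+tu)=t+a(z),\qquad T(z+h+tu)\ge t+a(z)-\eta(\|h\|)\|h\|.\tag{3.7}$$

Since $\langle\nu,h+tu\rangle=t$, we conclude that $z+tu\in D$ and $\nu\in\partial^FT(z+tu)$.

(iv) *No quadratic minorant.* Let $A'\subset A$ be measurable and let $z\in A'$ be a density point of $A'$. We show that no $\xi\in Z$ and $C>0$ satisfy

$$a(z')\ge a(z)+\langle\xi,z'-z\rangle-C\|z'-z\|^2\quad\text{for all } z'\in A'\text{ near } z.\tag{3.8}$$

Suppose they do. By density, $A'$ contains points $z+t\xi+o(t)$ as $t\downarrow0$, so (3.5) forces $\xi=0$.

For large $k$, density also provides $z'\in A'$ within distance $\ell_k$ of $z-2\ell_ke_k$. Then $m_k(z')\le m_k(z)-1$ and $\|z'-z\|\le3\ell_k$. By (3.3) and (3.4), $m_j(z')=m_j(z)$ for $j<k$. Thus

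$$a(z')-a(z)\le-k\ell_k^2+3\ell_k\sum_{j>k}\sigma_j\le-(k-1)\ell_k^2.$$

This contradicts (3.8) once $k-1>9C$.

Let $E$ consist of the points $z+tu$, where $z\in A$ is a density point of $A$ and $t\in(\frac14,\frac34)$. Then $|E|>0$. By (3.7), a proximal subgradient at a point of $E$ would give (3.8) with $A'=A$.

Finally, suppose a $C^2$ function agrees with $T$ on a subset of $E$ of positive measure. By Fubini's theorem, it does so on $A'+tu$ for some $t$ and some $A'\subset A$ of positive measure. This again gives (3.8). □

We can now characterize the dynamics for which (1.2) has content almost everywhere.

**Theorem 3.1** *For a nonempty compact convex set $U\subset\mathbb R^n$, the following are equivalent:*

(a) *every front point of $K$ is round;*

(b) *for every closed $S$, $T$ is twice differentiable at almost every $x\in D$;*

(c) *for every closed $S$, $\partial^PT(x)\neq\emptyset$ for almost every $x\in D$;*

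(d) *for every closed $S$, $\partial^PT(x)=\partial^FT(x)$ for almost every $x\in D$.*

*If* (a) *fails, then* (b)–(d) *all fail for one compact target.*

*Proof* At a point of twice differentiability both subdifferentials equal $\{\nabla T(x)\}$. So (b) implies (c) and (d). In view of Lemma 3.1, it remains to prove that (a) implies (b).

We may assume $K\ne\{0\}$. Then a round point exists, so $\operatorname{int}K\ne\emptyset$. Combine Lemma 2.3 with Lemma 2.1(c), applied to both sides of (2.5). For almost every $x\in D$, we obtain a vector $\nu(x)$ and an integer $k\ge1$ such that $\|\nu(x)\|\le k$ and

$$|T(x+h)-T(x)-\langle\nu(x),h\rangle|\le k\|h\|^2\quad\text{for }\|h\|\le1/k.\tag{3.9}$$

Split these points into countably many sets $E$, each with a common $k$ and diameter at most $1/(2k)$. For one such set, define

$$f(y)=\inf_{x\in E}\{T(x)+\langle\nu(x),y-x\rangle+k\|y-x\|^2\}.$$

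The function $f$ is finite and $f-k\|\cdot\|^2$ is concave. If $\operatorname{dist}(y,E)<1/(2k)$, then (3.9) applies to $y-x$ for every $x\in E$, and gives

$$T(y)\le f(y)\le T(y)+2k\operatorname{dist}(y,E)^2.$$

Almost every $x\in E$ is both a point of twice differentiability of $f$ and a density point of $\overline E$. At such a point $\operatorname{dist}(y,E)=o(\|y-x\|)$, so $T(y)=f(y)+o(\|y-x\|^2)$. Hence $T$ is twice differentiable at $x$. □

**Example 3.1** For $n\ge2$, the unit ball of the $\ell^p$ norm satisfies (a) exactly when $2\le p<\infty$. For these $p$ the norm is $C^2$ away from the origin. For $p<2$ the coordinate vectors violate Lemma 2.1(b), and for $p=\infty$ the vertices are not round. Every Euclidean ball $U$ satisfies (a), whether or not it contains the origin.

**Example 3.2** Condition (a) does not imply semiconcavity. Let $C\subset[0,1]$ be a Cantor set of positive measure, with bounded complementary intervals $I_k$. Choose continuous functions $\beta_k\ge0$, supported in the middle third of $I_k$, with $\max\beta_k=k$ and $\int\beta_k\le|I_k|$. Let $g'$ be a primitive of $1+\sum_k\beta_k$, and $g$ a primitive of $g'$.

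The convex function $g$ is $C^2$ off $C$, and $|g'(t)-g'(t_0)|\le4|t-t_0|$ for $t_0\in C$. However, $g'$ is not Lipschitz near any point of $C$. Take a planar convex body $K$, with the origin in its interior, whose boundary contains the graph of $g$ over $[-1,2]$ and is $C^2$ away from the part over $[0,1]$.

Every boundary point is round, so Theorem 3.1(b) holds for $U=-K$. Yet for $S=\{0\}$, the function $T=\rho$ is not semiconcave, with linear modulus, near any point of a cone of positive measure. Indeed, a function that is both convex and semiconcave has a locally Lipschitz gradient.

## 4 Proximal subdifferential on sets of positive measure

When some front point is not round, proximal subgradients may still exist on a set of positive measure in every open subset of $D$. We need two lemmas, one to produce such sets and one for the counterexamples.

**Lemma 4.1** *Let $Q\ne\emptyset$ and $G$ be compact, and suppose that $\rho$ is finite and $C^1$ near $G$. Then*

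$$H:=\{s+v:\ v\in G,\ s\text{ maximizes }\langle\nabla\rho(v),\cdot\rangle\text{ on }Q\}$$

*is compact and $|H|\ge|G|$.*

*Proof* Compactness is clear, and $0\notin G$ because $\rho$ is not differentiable at $0$. For small $\lambda>0$, Lemma 2.2 applies to the target $Q$ and the set $Y=\lambda^{-1}G$. It gives $|Y_\lambda|\ge|G|$.

The points of $Y_\lambda$ have the form $(1-\lambda)s+v$, where $v\in G$ and $s$ minimizes over $Q$ the expression

$$\rho(v-\lambda s)=\rho(v)-\lambda\langle\nabla\rho(v),s\rangle+o(\lambda).$$

The remainder is uniform on $G\times Q$. Hence every open neighborhood of $H$ contains $Y_\lambda$ for small $\lambda$. □

**Lemma 4.2** *There exist a $C^1$ function $a:\mathbb R^2\to\mathbb R$ with $\|\nabla a\|\le2$ and nonzero vectors $v_1,v_2,\ldots\in\mathbb R^3$ with the following properties, where $F(z,x_3):=a(z)+x_3$.*

(a) *For almost every $z=(z_1,z_2)$, the function $a(\cdot,z_2)$ has no proximal subgradient at $z_1$.*

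(b) *The restriction of $F$ to a line parallel to some $v_i$ has no local minimum.*

(c) *For linearly independent $\xi,\xi'\in\mathbb R^3$, there is an $i$ with $\langle\xi,v_i\rangle\langle\xi',v_i\rangle<0$.*

*Proof* Start with $a_0(z)=-\sqrt{1+z_2^2}$. Suppose that $a_{k-1}$ is smooth, agrees with $a_0$ outside a compact set, and satisfies $\partial_{22}a_{k-1}<0$. Choose $\theta_k\in(0,1/k)$ so small that the second derivative of $a_{k-1}$ in the direction $f_k=(\theta_k,1)$ is negative everywhere. Put

$$B_k=[-k,k]\cap(\theta_k/k)\mathbb Z,\qquad g_{k,b}=\langle\nabla a_{k-1},f_k\rangle+b\quad(b\in B_k).$$

Each $g_{k,b}$ is strictly decreasing in the direction $f_k$, so its zero set is null. The continuous function

$$\mu_k=\min\big(\{1\}\cup\{|g_{j,b}|:j\le k,\ b\in B_j\}\big)$$

is therefore positive almost everywhere.

Choose a compact set $C_k\subset[-k,k]^2\cap\{\mu_k>0\}$ with $|[-k,k]^2\setminus C_k|<2^{-k}$. Choose a smooth function $\chi_k$ with values in $[0,1]$, compactly supported in $\{\mu_k>0\}$ and equal to $1$ near $C_k$. Define

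$$a_k=a_{k-1}+\varphi_k,\qquad\varphi_k(z)=\ell_k^{3/2}\chi_k(z)\cos(z_1/\ell_k).$$

As $\ell_k\to0$, the functions $\varphi_k$, $\nabla\varphi_k$ and $\partial_{22}\varphi_k$ tend to zero uniformly, with supports in a fixed compact set. We can thus take $\ell_k\in(0,2^{-k})$ such that $\partial_{22}a_k<0$, $\chi_k=1$ on $C_k+\pi\ell_k\mathbb B$, and

$$\|\nabla\varphi_k\|\le2^{-k-2}\mu_k,\qquad\pi^2\ell_k^{1/2}\sup|\partial_{11}a_{k-1}|\le1,\qquad\ell_k^{3/2}\le2^{-k}\ell_j^2\quad(j<k).\tag{4.1}$$

The limit $a=\lim a_k$ is $C^1$. Since $\mu_k$ is nonincreasing in $k$,

$$\|\nabla a-\nabla a_{k-1}\|\le\mu_k/4.\tag{4.2}$$

In particular, $\|\nabla a\|\le2$. Let $(v_i)$ enumerate the vectors $(\theta_k,1,b)$ with $k\ge1$, $b\in B_k$, together with the vectors $(\cos q,\sin q,3)$ with $q\in\mathbb Q$.

To prove (a), note that almost every $z$ belongs to $C_k$ for all large $k$. Also, almost every $z_1$ satisfies $\cos(z_1/\ell_k)\ge1/2$ for infinitely many $k$. Indeed, the set on which this inequality fails for all $k\ge k_0$ occupies at most two thirds of any interval, and so is null.

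For such $z$ and large such $k$, take $h=(\pi\ell_k,0)$. We estimate the second differences of $\varphi_k$, of $a_{k-1}$ and of $\sum_{j>k}\varphi_j$ separately, using (4.1), and get

$$a(z+h)+a(z-h)-2a(z)\le-2\ell_k^{3/2}+\ell_k^{3/2}+4\ell_k^2.$$

After division by $\|h\|^2$ the right-hand side tends to $-\infty$. This excludes a proximal subgradient.

For (b), $F$ is strictly increasing in the directions $(\cos q,\sin q,3)$. By (4.2), its derivative in the direction $(\theta_k,1,b)$ differs from $g_{k,b}$ by at most $|g_{k,b}|/2$, so the two have the same sign. Along a line in this direction, $F$ is therefore strictly monotone, or strictly increasing and then strictly decreasing.

For (c), first let $\xi=(p_1,p_2,1)$ and $\xi'=(p_1',p_2',1)$ be distinct. The numbers $\theta_kp_1+p_2$ and $\theta_kp_1'+p_2'$ are bounded, and for large $k$ they differ by more than $\theta_k/k$. So some $-b$ with $b\in B_k$ lies strictly between them, and $(\theta_k,1,b)$ works.

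In general, if $\xi_3$ and $\xi_3'$ are not both zero, then $\xi$ and $\xi'$ have two independent positive combinations whose third coordinates are nonzero and of the same sign. The previous case gives a $v_i$ with opposite signs on these combinations, and hence on $\xi$ and $\xi'$. If $\xi_3=\xi_3'=0$, one of the vectors $(\cos q,\sin q,3)$ works. □

In the plane, the absence of corners is the exact condition. No modulus of smoothness is involved.

**Theorem 4.1** *For a nonempty compact convex set $U\subset\mathbb R^2$, the following are equivalent:*

(a) *every front point of $K$ is smooth;*

(b) *for every closed $S$ and every nonempty open set $W\subset D$, the set $\{x\in W:\partial^PT(x)\neq\emptyset\}$ has positive measure.*

*In any dimension, if some front point is not smooth, there is a closed $S$ for which $D$ is nonempty and open and $\partial^PT=\emptyset$ almost everywhere in $D$.*

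*Proof* We start with the last assertion, which shows that (b) implies (a). Let $\nu_0\neq\nu_1$ belong to $\partial\rho(u)$, where $u$ is a front point. By Lemma 4.2(a), for a suitable $z_2$ the function $\gamma(t)=(2t+a(t,z_2))/4$ has no proximal subgradient at almost every $t$. Also $0\le\gamma'\le1$. Define

$$f(x)=\langle\nu_0,x\rangle+\gamma(\langle\nu_1-\nu_0,x\rangle).$$

Then

$$f(x+v)-f(x)\le\max\{\langle\nu_0,v\rangle,\langle\nu_1,v\rangle\}\le\rho(v),\qquad f(x+tu)=f(x)+t.$$

Hence $T=\max\{f,0\}$ for $S=\{f\le0\}$, and $D=\{f>0\}$. A proximal subgradient of $T$ at $x\in D$ yields one of $\gamma$ at $\langle\nu_1-\nu_0,x\rangle$. This proves the assertion.

Now let $n=2$, assume (a), and fix $S$ and $W$. Put $\Omega=(\operatorname{int}\operatorname{dom}\rho)\setminus\{0\}$. By (a), $\Omega$ is the set of positive multiples of front points and $\rho$ is $C^1$ on it. Since $D\ne\emptyset$, we have $\Omega\ne\emptyset$ and so $\operatorname{int}K\ne\emptyset$.

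Choose $x_0\in W$ and a front point $u$ as in Lemma 2.3. By (2.5), $T$ is differentiable at $x_0$ with gradient $\nu=\nabla\rho(u)$. For each $s\in\Pi(x_0)$, the function $\rho(\cdot-s)$ touches $T$ from above at $x_0$. Hence $x_0-s\in\Omega$ and $\nabla\rho(x_0-s)=\nu$.

Since $T$ is continuous at $x_0$, the sets $\Pi(y)$ lie in any prescribed neighborhood of $\Pi(x_0)$ for $y$ near $x_0$. Given $\varepsilon>0$, all $y,y'$ sufficiently near $x_0$ and all $s\in\Pi(y')$ therefore satisfy

$$T(y)-T(y')\le\rho(y-s)-\rho(y'-s)\le\langle\nu,y-y'\rangle+\varepsilon\|y-y'\|.$$

Use coordinates $x=x_0+ze+tu$, where $e$ is a unit vector orthogonal to $\nu$. Near $x_0$, the function $T-t$ has an arbitrarily small Lipschitz constant. We obtain a box $V=\{|z|<\delta,\ |t|<\delta\}\subset W$, an open interval $J$ containing $T(x_0)$, and Lipschitz functions $g_r:(-\delta,\delta)\to(-\delta,\delta)$ such that

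$$S(r)\cap V=\{(z,t)\in V:t\le g_r(z)\}\quad\text{for } r\in J.$$

Moreover, $T=r$ on the graph of $g_r$, and $(z,r)\mapsto(z,g_r(z))$ is bi-Lipschitz. There are two cases.

(i) *Every $g_r$ is convex.* For each $r$, the function $g_r$ is twice differentiable at almost every $z$. At the corresponding point $x$, the set $S(r)$ has a proximal normal $\xi$ with $\langle\xi,u\rangle=1$. As $-u\in U$, we have $\Im_U(-\xi)\ge1$. Formula (1.2), which is [17, Theorem 4.1], gives

$$\xi/\Im_U(-\xi)\in\partial^PT(x).$$

By Fubini's theorem, these points form a set of positive measure in $W$.

(ii) *Some $g_r$ is not convex.* There exist $z_1<z_2$ and $p$ such that the maximum of $g_r(z)-pz$ on $[z_1,z_2]$ exceeds both endpoint values. Let

$$Q=\{z_1\le z\le z_2,\ -\delta\le t\le g_r(z)\},\qquad V'=\{z_1<z<z_2,\ |t|<\delta\}.$$

Then $Q\cap V'=S(r)\cap V'$. Define $\xi_0$ by $\langle\xi_0,u\rangle=1$ and $\langle\xi_0,e\rangle=-p$. All maximizers of $\langle\xi_0,\cdot\rangle$ on $Q$ lie in $V'$. By compactness, there are an open cone $\mathcal N\ni\xi_0$ and $d>0$ such that $s+d\mathbb B\subset V'$ whenever $s$ maximizes $\langle\xi,\cdot\rangle$ on $Q$ for some $\xi\in\mathcal N$.

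Since $\Im_K(\xi_0)\ge1$, a maximizer $v_0$ of $\langle\xi_0,\cdot\rangle$ on $K$ is a front point with $\nabla\rho(v_0)\in\mathcal N$. Choose a closed disc $G\subset\Omega$, centered at a small positive multiple of $v_0$, on which $\nabla\rho\in\mathcal N$ and $M\rho<d/4$. The set $H$ of Lemma 4.1 lies in $V'$ and has positive measure.

Let $x=s+v\in H$ and $\xi=\nabla\rho(v)$. For $y$ near $x$, we have $M\rho(y-s)<d/4$ and $\langle\xi,y-s\rangle>0$. Thus $y\in V'\setminus Q$, and

$$r<T(y)\le r+\rho(y-s).$$

By (2.2), there is a point $y'$ with $T(y')=r$ and $\rho(y-y')=T(y)-r$. Then $\|y'-s\|<d/2$, so $y'\in Q$. Consequently,

$$T(y)-r=\rho(y-y')\ge\langle\xi,y-y'\rangle\ge\langle\xi,y-s\rangle.$$

On the other hand, $T(x)-r\le\rho(v)=\langle\xi,x-s\rangle$. Hence $T(y)\ge T(x)+\langle\xi,y-x\rangle$ near $x$, and $\xi\in\partial^PT(x)$. □

The planar theorem has no analogue for smooth dynamics in higher dimensions.

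**Theorem 4.2** *For every $n\ge3$, there exist a norm on $\mathbb R^n$ that is $C^1$ away from the origin and a nonempty closed set $S\ne\mathbb R^n$ whose distance function $T$ satisfies $\partial^PT(x)=\emptyset$ for almost every $x\notin S$.*

*Proof* First let $n=3$. Take $a$, $F$ and $(v_i)$ from Lemma 4.2, and set $S=\{F\le0\}$.

(i) *The norm.* Let $P_m$ be the compact set of points $z\in\mathbb R^2$ with $\|z\|\le m$ such that

$$a(z')\ge a(z)+\langle\nabla a(z),z'-z\rangle-m\|z'-z\|^2\quad\text{whenever }\|z'-z\|<1/m.$$

It is null by Lemma 4.2(a). Put $\Sigma_m=\{(z,-a(z)):z\in P_m\}$.

We choose positive numbers $c_i$ inductively. Given $c_1,\dots,c_m$, let $V_m$ be the finite set of all sums $\sum_{i\le m}\pm c_iv_i$. The set

$$\Sigma_m+[0,m]V_m:=\{s+tv:s\in\Sigma_m,\ 0\le t\le m,\ v\in V_m\}$$

is compact. It is also null, being a finite union of Lipschitz images of the null set $P_m\times[0,m]\subset\mathbb R^3$. Choose $\delta_m>0$ so that its closed $m\delta_m$-neighborhood has measure less than $1/m$, and require $c_i\|v_i\|\le2^{-i}\delta_m$ for all $i>m$.

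Let $V_\infty$ be the set of all sums $\sum_i\pm c_iv_i$. Then $|\Sigma_m+[0,m]V_\infty|<1/m$. These sets increase with $m$, so their union $N$ is null. Define

$$U=K=\Big\{\sum_it_ic_iv_i:|t_i|\le1\Big\},\qquad\text{so that}\quad\Im_K(\xi)=\sum_ic_i|\langle\xi,v_i\rangle|.$$

This set is compact, convex and symmetric. By Lemma 4.2(c), $\Im_K(\xi)>0$ for $\xi\neq0$, so $\rho$ is a norm.

Two distinct subgradients $\xi,\xi'$ of $\rho$ at a nonzero point would be linearly independent and would satisfy $\Im_K(\xi+\xi')=\Im_K(\xi)+\Im_K(\xi')$. Lemma 4.2(c) rules this out. Hence $\rho$ is $C^1$ away from the origin.

(ii) *All points with a proximal subgradient lie in $N$.* Let $x\notin S$ and $\xi\in\partial^PT(x)$. Take $s\in\Pi(x)$ and write

$$x=s+ru,\qquad r=T(x),\qquad u=\sum_it_ic_iv_i,\quad|t_i|\le1.$$

An interior point of $S$ cannot be a nearest point, so $F(s)=0$ and $s=(z,-a(z))$ for some $z$.

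Suppose that $|t_i|<1$ for some $i$. By Lemma 4.2(b), there are arbitrarily small $\tau\in\mathbb R$ with $F(s+\tau v_i)<0$. For such $\tau$, the point $s+\tau v_i$ is interior to $S$, while $x-(s+\tau v_i)\in rK$. This is impossible, so $u\in V_\infty$.

Next, $T(x+s'-s)\le r$ for all $s'\in S$. Hence, for some $\sigma>0$,

$$\langle\xi,s'-s\rangle\le\sigma\|s'-s\|^2\quad\text{for all } s'\in S\text{ near } s.$$

By (1.2), $\xi\ne0$. Since $F$ is $C^1$ with nonvanishing gradient, $\xi=\lambda(\nabla a(z),1)$ for some $\lambda>0$. Taking $s'=(z',-a(z'))$ gives

$$a(z')\ge a(z)+\langle\nabla a(z),z'-z\rangle-(5\sigma/\lambda)\|z'-z\|^2\quad\text{for } z'\text{ near } z.$$

Thus $s\in\Sigma_m$ for large $m$, and $x\in N$. This settles the case $n=3$.

For $n>3$, use the norm $(\rho(x)^2+\|y\|^2)^{1/2}$ on $\mathbb R^3\times\mathbb R^{n-3}$ and the target $S\times\mathbb R^{n-3}$. This norm is $C^1$ away from the origin, and the distance from $(x,y)$ to the target is $T(x)$. □
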